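# An Elementary Proof of the Regret Bound for Linearized RAPID Re-ranking

Claude

*Autonomous unpublished manuscript*

**Abstract**—RAPID is a re-ranking method that balances relevance and personalized diversity. Liu *et al.* bound the $\gamma$-scaled regret of its linearized form by $\tilde O(\sqrt n)$ under a dependent click model. Their proof imports lemmas that rest on self-normalized concentration. We give a short, self-contained proof with the same constants, under the conventions those lemmas require: features of norm at most one, unbiased feedback, and a properly scaled Gram matrix. When lists are obtained by sorting item-wise scores and requests are fixed in advance, no exponential tail bound is needed. Because $\gamma<3/4$, the confidence bounds only have to hold with probability $3/4$, and a second-moment calculation gives this. One further short lemma extends the bound to arbitrary $\gamma$-approximation oracles and adaptive requests. We also verify the required approximation property for greedy lists under monotone submodular attraction, and show that the bound fails without the norm condition or the scaling.

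## I. INTRODUCTION

Re-ranking turns the candidates produced by a recommender system into the list that the user sees. RAPID, proposed by Liu *et al.* [1], scores each candidate by its relevance and by a diversity gain adapted to the user. Its main guarantee [1, Theorem 5.1] concerns a linear version of this score under the dependent click model (DCM) [2]. The theorem bounds the regret over $n$ requests when the achieved utility is divided by an approximation ratio $\gamma\le 1-1/e$.

The existing proof takes confidence intervals from [5] and applies summation by parts to the termination probabilities. It then cites two lemmas of Zong *et al.* [3]. One sums the widths of the intervals. The other shows that the intervals fail with probability at most $1/n$. This second lemma is the hard part. It relies on the self-normalized martingale inequality of [4], which is proved by a Gaussian mixture and a stopping-time argument.

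However, such a small failure probability is needed only because each failure is charged as a full unit of regret. RAPID sorts candidates by their upper confidence bounds, and sorting maximizes the optimistic utility *exactly*. The factor $\gamma$ is therefore not spent on optimization, and it can pay for the failures instead. Intervals that hold with probability $\gamma$ already secure a $\gamma$ fraction of the optimal utility, up to their widths.

This paper makes the following contributions, under the conventions of Section III-B.

- We prove the bound for RAPID on any fixed sequence of requests from a second moment and Markov's inequality. The proof uses no exponential moment and no imported bandit lemma.
- We obtain the same bound for list-dependent features, any $\gamma$-approximation oracle, and adaptive requests by exponentiating the same recursion. This covers the oracle formulation used in the proof in [1].
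- As supplements, we show that greedy selection has ratio $1-1/e$ when attraction is a monotone submodular gain. We also show that two conventions left unstated in [1] cannot be dropped.

## II. RELATED WORK

### A. Bandits with Click Models

Kveton *et al.* [6] introduce cascading bandits, and Katariya *et al.* [7] extend them to the DCM, where they note that sorting is optimal. Zong *et al.* [3] add linear features. Hiranandani *et al.* [8] add submodular diversity and a greedy approximation ratio. Together with [1], these two analyses are the closest to ours. We keep their use of optimism and of the log-determinant to sum widths, both standard in linear bandits [4], [11]. Weighting each error by the probability that its position is examined is also known [6], [9]. The earlier analyses, however, all rely on high-probability confidence bounds.

### B. Self-normalized Bounds

The one-step recursion for the least-squares error that we use goes back at least to Lai and Wei [10]. Dani *et al.* [11] combine such a recursion with Freedman's inequality. The exponential inequality in our Lemma 4.2 is known, and is usually proved by Gaussian mixtures [4], [12]. Chen *et al.* [13] derive self-normalized bounds from the regret of online regression, and Martinez-Taboada *et al.* [14] build supermartingales from a one-step decomposition. We claim no new concentration inequality. We verify the required one directly, and only for the extension to general oracles and adaptive requests.

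### C. Optimism with Constant Probability

The $(\alpha,\beta)$-approximation regret of Chen *et al.* [15] absorbs the failure probability of an optimization oracle into the benchmark. We apply the same accounting to the failure probability of the confidence intervals. Linear Thompson sampling [16] is optimistic only with constant probability, and Ben Yahmed *et al.* [17] analyze LinUCB without optimism on curved action sets. Both analyses still invoke self-normalized concentration.

**TABLE I: Main notation.**

| Notation | Description |
|---|---|
| $n,\ K,\ q_0$ | number of requests, list length, feature dimension |
| $\eta_{S,k},\ \phi_S(k)$ | feature and attraction probability at position $k$ of list $S$ |
| $\epsilon_u(k)$ | termination probability at position $k$ of request $u$ |
| $f_u,\ f_u^*$ | utility function and optimal utility |
| $U_S(k)$ | upper confidence bound on $\phi_S(k)$ |
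| $\Lambda$ | $q_0\log\big(1+nK/(q_0\sigma^2)\big)$ |
| $\lVert x\rVert_A$ | $\sqrt{x^\top Ax}$ |

## III. PROPOSED METHOD

### A. Problem Formulation

Request $u=1,\dots,n$ specifies a finite set of at least $K$ candidates and termination probabilities
$$1\ge\epsilon_u(1)\ge\dots\ge\epsilon_u(K)\ge\epsilon_u(K+1)=0.$$
Each list $S$ of $K$ distinct candidates has known features $\eta_{S,1},\dots,\eta_{S,K}\in\mathbb R^{q_0}$. Its attraction probabilities are $\phi_S(k)=\omega_*^\top\eta_{S,k}\in[0,1]$ for one unknown vector $\omega_*$. We suppress the dependence of the features on $u$.

The features are *item-wise* if $\eta_{S,k}$ depends only on the request and the item in position $k$. This holds for linearized RAPID [1, Section V-A], whose relevance and diversity features are both computed from the initial candidate list.

After $S_u$ is displayed, each position $k$ draws an attraction indicator with mean $\phi_{S_u}(k)$ and a termination indicator with mean $\epsilon_u(k)$. These draws are independent given the past. The user examines positions in order and leaves satisfied at the first one where both indicators equal one. The utility of $S$ is thus $f_u(\phi_S)$, where
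$$f_u(r)=1-\prod_{k=1}^K\big(1-\epsilon_u(k)r_k\big),\qquad r\in[0,1]^K. \tag{1}$$
With $f_u^*=\max_S f_u(\phi_S)$, the scaled regret is
$$\mathcal G_\gamma(n)=\mathbb E\sum_{u=1}^n\Big(f_u^*-f_u(\phi_{S_u})/\gamma\Big). \tag{2}$$
The constants in [1] are
$$\gamma=\Big(1-\frac1e\Big)\max\Big\{\frac1K,\ 1-\frac{2\phi_{\max}}{K-1}\Big\},\qquad p_v=\max_{u,k}\big(\epsilon_u(k)-\epsilon_u(k+1)\big), \tag{3}$$
where $\phi_{\max}$ is the largest attraction probability. For $K=1$ we read $\gamma=1-1/e$. In every case $0<\gamma\le1-1/e<3/4$.

### B. Estimation from Clicks

Number the displayed positions consecutively by $t=(u-1)K+k$, and let $y_t$ be the attraction indicator. The learner records $y_t$ either at all $K$ positions, as the Gram matrix of [1] presupposes, or at exactly the examined positions. Our proof treats both forms of feedback at once.

Fix $\sigma>0$. Put $x_t=\eta_{S_u,k}/\sigma$ if position $t$ is recorded, and $x_t=0$ otherwise. In both forms of feedback, $x_t$ is determined before $y_t$ is drawn. The ridge estimate is given by
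$$M_t=I+\sum_{i\le t}x_ix_i^\top,\qquad \hat\omega_t=\sigma^{-1}M_t^{-1}\sum_{i\le t}y_ix_i. \tag{4}$$
At request $u$, with $\tau=(u-1)K$, the scores are
$$U_S(k)=\operatorname{Proj}_{[0,1]}\Big[\hat\omega_\tau^\top\eta_{S,k}+s\|\eta_{S,k}\|_{M_\tau^{-1}}\Big]. \tag{5}$$

**Conventions.** The lemmas that [1] imports from [3] require three conventions, which we make explicit.

1. Every feature satisfies $\|\eta_{S,k}\|_2\le1$.
2. The Gram matrix is $I+\sigma^{-2}\sum\eta\eta^\top$, as in Eq. (4). The formula printed in [1] omits $\sigma^{-2}$, so the two agree at $\sigma=1$.
3. Recorded labels are attraction indicators, as described above. Counting unexamined positions as non-clicks would bias them, and neither the imported confidence lemma nor our theorem covers that case.

Section IV-C shows that the theorem is false without the first or the second convention.

### C. Re-ranking

Call a selection rule *$\alpha$-optimistic* if
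$$f_u(U_{S_u})\ge\alpha f_u^*\quad\text{whenever } U_S\ge\phi_S \text{ entrywise for all } S. \tag{6}$$
Since $f_u$ is nondecreasing, every $\alpha$-approximate maximizer of $f_u(U_S)$ is $\alpha$-optimistic.

RAPID displays the $K$ items with the largest scores in decreasing order. For $\epsilon\ge\epsilon'$ and $r\ge r'$,
$$(1-\epsilon r)(1-\epsilon'r')-(1-\epsilon r')(1-\epsilon'r)=-(\epsilon-\epsilon')(r-r')\le0.$$
Hence sorting the entries of a vector in decreasing order never decreases $f_u$. With item-wise features, RAPID therefore maximizes $f_u(U_S)$ and is $1$-optimistic.

## IV. THEORETICAL ANALYSIS

### A. Efficacy Analysis

Let $\kappa$ be any constant such that $\sum_k\epsilon_u(k)\le\kappa$ for all requests. Since $\epsilon_u(k)\le Kp_v$, the choice $\kappa=p_vK^2$ is allowed.

**Theorem 4.1:** *In the setting of Section III, let $\sigma>0$, $0<\gamma\le1$, $\Lambda=q_0\log\big(1+\frac{nK}{q_0\sigma^2}\big)$, and*
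$$s\ge\frac1\sigma\sqrt{\Lambda+2\log n}+\|\omega_*\|_2.$$
*Suppose that one of the following holds.*

*(a) The features are item-wise, the lists are obtained by sorting, the requests are fixed in advance, and $\gamma\le3/4$, as is true of Eq. (3).*

*(b) The selection rule is $\gamma$-optimistic. The features may depend on the list, and the requests may depend on the past.*

*Then*
$$\mathcal G_\gamma(n)\le\frac{2s\kappa}{\gamma}\sqrt{\frac{n\Lambda}{\log(1+\sigma^{-2})}}+1. \tag{7}$$
*In case (a), both the term $2\log n$ and the final $+1$ can be deleted.*

We note three points. (1) With $\kappa=p_vK^2$, Eq. (7) is exactly the bound of [1, Theorem 5.1], for the same range of $\sigma$ and $s$. (2) If all termination probabilities are equal, $\kappa=p_vK$ is allowed, which saves a factor $K$. (3) Case (a) uses the slack in $\gamma$ and says nothing about unscaled regret. Case (b) includes sorting with $\gamma=1$, so it bounds the unscaled regret of linearized RAPID as well.

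*Proof.* For positive definite $A$, we use the identity
$$\det(A\pm xx^\top)=\big(1\pm\|x\|_{A^{-1}}^2\big)\det A. \tag{8}$$
Put $\ell_t=\log\det M_t$. By Eq. (8) and the AM–GM inequality for the eigenvalues,
$$0=\ell_0\le\ell_1\le\dots\le\ell_{nK}\le q_0\log(\operatorname{tr}M_{nK}/q_0)\le\Lambda .$$

*1) The second moment.* For $t=(u-1)K+k$, define
$$\xi_t=y_t-\phi_{S_u}(k),\qquad Z_t=\sum_{i\le t}\xi_ix_i,\qquad V_t=\|Z_t\|_{M_t^{-1}}^2.$$
Expanding the square gives
$$V_t=\|Z_{t-1}\|_{M_t^{-1}}^2+2b_t\xi_t+h_t\xi_t^2, \tag{9}$$
where $b_t=x_t^\top M_t^{-1}Z_{t-1}$ and $h_t=\|x_t\|_{M_t^{-1}}^2$. The first term is at most $V_{t-1}$, because $M_t\succeq M_{t-1}$. Applying Eq. (8) to $M_{t-1}=M_t-x_tx_t^\top$ gives
$$h_t=1-e^{\ell_{t-1}-\ell_t}\le\ell_t-\ell_{t-1}.$$
Given everything that precedes the draw of $y_t$, the numbers $b_t$ and $h_t$ are fixed, and $\xi_t$ has mean zero and variance at most $1/4$. Taking expectations in Eq. (9) and summing, we get
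$$\mathbb EV_t\le\Lambda/4. \tag{10}$$

*2) One request.* Fix $u$, put $\tau=(u-1)K$, and suppose that the rule is $\alpha$-optimistic. From Eq. (4),
$$\hat\omega_\tau-\omega_*=M_\tau^{-1}(\sigma^{-1}Z_\tau-\omega_*).$$
Define the event
$$\mathcal E_u=\big\{\sigma^{-1}\sqrt{V_\tau}+\|\omega_*\|_2\le s\big\}.$$
On $\mathcal E_u$, Cauchy–Schwarz and $M_\tau\succeq I$ give $|\eta^\top(\hat\omega_\tau-\omega_*)|\le s\|\eta\|_{M_\tau^{-1}}$ for every $\eta$. Since $\phi_S(k)\in[0,1]$, it follows that
$$0\le U_S(k)-\phi_S(k)\le2s\|\eta_{S,k}\|_{M_\tau^{-1}}\qquad\text{for all }S,k.$$

Let $w_k=\|\eta_{S_u,k}\|_{M_\tau^{-1}}\le1$. Let $\pi_k=\prod_{j<k}\big(1-\epsilon_u(j)\phi_{S_u}(j)\big)$, the probability that position $k$ is examined. Replace the entries of $U_{S_u}$ by those of $\phi_{S_u}$ one at a time, from the top. By Eq. (1), on $\mathcal E_u$ the $k$-th replacement lowers $f_u$ by at most $\pi_k\epsilon_u(k)\cdot2sw_k$. Together with Eq. (6), this yields
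$$\alpha f_u^*\mathbf 1_{\mathcal E_u}-f_u(\phi_{S_u})\le2s\sum_{k=1}^K\epsilon_u(k)\pi_kw_k. \tag{11}$$
This also holds outside $\mathcal E_u$, where the left side is nonpositive.

*3) Summing over requests.* If position $k$ is recorded, then Eq. (8) and Bernoulli's inequality give
$$e^{\ell_{uK}-\ell_\tau}\ge1+\sigma^{-2}w_k^2\ge(1+\sigma^{-2})^{w_k^2},$$
and therefore
$$w_k\le W_u:=\sqrt{\frac{\ell_{uK}-\ell_{(u-1)K}}{\log(1+\sigma^{-2})}}.$$
Let $\mathbb E_u$ denote expectation given the history up to the display of $S_u$. Position $k$ is recorded with conditional probability at least $\pi_k$, so $\pi_kw_k\le\mathbb E_uW_u$. The right side of Eq. (11) is thus at most $2s\kappa\,\mathbb E_uW_u$.

The squares $W_u^2$ telescope, so Cauchy–Schwarz gives $\sum_uW_u\le\sqrt{n\Lambda/\log(1+\sigma^{-2})}$. Substituting in Eq. (2),
$$\mathcal G_\gamma(n)\le\frac{2s\kappa}{\gamma}\sqrt{\frac{n\Lambda}{\log(1+\sigma^{-2})}}+\sum_{u=1}^n\mathbb E\Big[\Big(1-\frac\alpha\gamma\mathbf 1_{\mathcal E_u}\Big)f_u^*\Big]. \tag{12}$$

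*4) Case (a).* Here $\alpha=1$ and $f_u^*$ is deterministic. As long as $s\ge\sigma^{-1}\sqrt\Lambda+\|\omega_*\|_2$, the failure of $\mathcal E_u$ implies $V_\tau>\Lambda$. By Eq. (10) and Markov's inequality,
$$P(\mathcal E_u)\ge3/4\ge\gamma.$$
Each term of the last sum in Eq. (12) therefore equals $(1-P(\mathcal E_u)/\gamma)f_u^*\le0$. This proves case (a), including its stronger form.

*5) Case (b).* Here $\alpha=\gamma$ and $f_u^*\le1$, so the last sum in Eq. (12) is at most $\sum_uP(\mathcal E_u^c)$. The failure of $\mathcal E_u$ implies $V_\tau>\Lambda+2\log n$, and hence $e^{(V_\tau-\ell_\tau)/2}>n$. We control this event with the following lemma.

**Lemma 4.2:** *For $0\le t\le nK$, we have $\mathbb E\,e^{(V_t-\ell_t)/2}\le1$.*

To prove it, put $g=M_t^{-1}Z_{t-1}$, so that $b_t=g^\top x_t$. The first term of Eq. (9) satisfies
$$\|Z_{t-1}\|_{M_t^{-1}}^2=2g^\top Z_{t-1}-g^\top M_{t-1}g-b_t^2\le V_{t-1}-b_t^2,$$
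where the inequality is $\|Z_{t-1}-M_{t-1}g\|_{M_{t-1}^{-1}}^2\ge0$. Since $|\xi_t|\le1$ and $h_t\le\ell_t-\ell_{t-1}$, Eq. (9) gives
$$V_t-\ell_t\le V_{t-1}-\ell_{t-1}+2b_t\xi_t-b_t^2.$$
By convexity, $e^{b\xi}\le\cosh b+\xi\sinh b$ for $|\xi|\le1$. The conditional mean of $e^{b_t\xi_t-b_t^2/2}$ is therefore at most $e^{-b_t^2/2}\cosh b_t\le1$. The lemma follows by induction from $V_0=\ell_0=0$.

Markov's inequality now gives $P(\mathcal E_u^c)\le1/n$. The last sum in Eq. (12) is at most one, which proves case (b). ∎

### B. Greedy Analysis

This subsection and the next are not used in the proof of Theorem 4.1.

In the click simulator of [1, Section IV-B1], the diversity of an item is its coverage gain over the items above it. With nonnegative relevance and topic weights, attraction is then the marginal gain of a monotone submodular function. The analogue of sorting is *greedy selection*, which fills each position in turn with the remaining item of largest score. The proof in [1] takes the approximation property of the selected list as given. We verify the property needed in case (b).

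**Proposition 4.3:** *Suppose that $\eta_{S,k}$ depends only on the request, the item in position $k$, and the items above it. Suppose also that for each request*
$$\phi_S(k)=F(S_{\le k})-F(S_{<k})$$
*for a monotone submodular set function $F$ with $F(\emptyset)=0$. Then greedy selection is $(1-1/e)$-optimistic.*

*Proof.* We combine the classical greedy recursion [18], used with confidence bounds in [19], with a standard majorization argument. Assume $U_S\ge\phi_S$ for all $S$. Write $c=1-1/e$, $\epsilon_k=\epsilon_u(k)$, $U_k=U_{S_u}(k)$, and $T_k=\sum_{j\le k}U_j$.

Let $a_1\ge\dots\ge a_K$ be the attraction probabilities of an optimal list, sorted by value. Let $C_i=\sum_{j\le i}a_j$, and let $A_i$ be the set of items that contribute to $C_i$.

Adding the items of $A_i$ in their original order shows, by submodularity, that $C_i\le F(A_i)$. The score $U_k$ is at least every marginal gain available at greedy step $k$. Monotonicity and submodularity therefore give
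$$C_i\le F(A_i)\le F\big((S_u)_{<k}\big)+iU_k\le T_{k-1}+iU_k.$$
Thus $C_i-T_k\le(1-1/i)(C_i-T_{k-1})$. Iterating over $k=1,\dots,i$ gives $T_i\ge cC_i$.

The weights $\lambda_k=\epsilon_k/(1-c\epsilon_ka_k)$ are nonnegative and nonincreasing. With $\lambda_{K+1}=0$, the inequality $1-z\le e^{-z}$ and summation by parts give
$$\prod_k\frac{1-\epsilon_kU_k}{1-c\epsilon_ka_k}=\prod_k\big(1-\lambda_k(U_k-ca_k)\big)\le\exp\Big(-\sum_i(\lambda_i-\lambda_{i+1})(T_i-cC_i)\Big)\le1,$$
since all factors are nonnegative. Hence $f_u(U_{S_u})\ge f_u(ca)$.

The expansion $f_u(r)=\sum_k\epsilon_kr_k\prod_{j<k}(1-\epsilon_jr_j)$ shows that $f_u(ca)\ge cf_u(a)$. Finally, $f_u(a)\ge f_u^*$ because sorting does not decrease $f_u$. ∎

Theorem 4.1(b) thus applies to these greedy lists for every $\gamma\le1-1/e$. This includes Eq. (3). It also includes the ratio proved for the cascade model in [8], which has $(K-1)/2$ in place of $2/(K-1)$.

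### C. Assumption Analysis

We now show that the first two conventions of Section III-B are necessary. Both examples use sorting, fixed requests, $K=1$, $\epsilon_u(1)=1$, and $\gamma=1-1/e$. The vectors $\mathbf e_1,\mathbf e_2$ are standard basis vectors, and the dimension $q_0\ge2$ is fixed.

*1) Unbounded features.* Let $\sigma=1$ and $\omega_*=\mathbf e_1$. Take the smallest allowed $s$, so that $1\le s=O(\sqrt{\log n})$. Request $u$ offers two items, with features $\mathbf e_1/(2s)$ and $2^u\mathbf e_2$.

If only the second item has been displayed so far, there have been no clicks. Then $\hat\omega=0$, and the Gram matrix is diagonal with first entry $1$ and second entry $\sum_{j=0}^{u-1}4^j<4^u$. The two scores are $1/2$ and $1$, so the second item is displayed again. The regret is $n/(2s)$, whereas the bound of [1] is $O(\sqrt n\log n)$.

*2) The unscaled matrix.* Suppose that the learner uses $M=I+\sum\eta\eta^\top$ and $\hat\omega=M^{-1}\sum y\eta$ for every $\sigma$. Take
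$$\delta=10^{-5},\qquad \omega_*=\delta\mathbf e_1+\tfrac{\delta}{10}\mathbf e_2,\qquad \sigma=\log n,\qquad s=2\delta.$$
This $s$ is allowed for large even $n$. The first $n/2$ requests offer only $\mathbf e_2$, and the rest offer $\mathbf e_1$ and $\mathbf e_2$.

By the strong law of large numbers, with probability tending to one the score of $\mathbf e_2$ exceeds $\delta/20$ throughout the second half. With probability at least $0.984$, the first $1600$ attraction draws for $\mathbf e_1$ are all zero. After these draws its score would be $2\delta/\sqrt{1601}<\delta/20$.

For large $n$, therefore, $\mathbf e_1$ is displayed at most $1600$ times with probability at least $0.98$. The expected total utility is at most $0.11\,\delta n+1600\,\delta$, while the optimum is at least $\delta n/2$. The scaled regret is $\Omega(n)$, whereas the bound of [1] is $O(\sqrt n\log^{3/2}n)$.

## V. CONCLUSIONS

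We have proved the regret bound of linearized RAPID with its original constants, for features of norm at most one, unbiased feedback, and the scaled Gram matrix. For sorted lists with item-wise features and fixed requests, the factor $\gamma$ absorbs the failures of the confidence intervals, so a second moment replaces self-normalized concentration. For general oracles and adaptive requests our proof does use an exponential moment, which follows from the same recursion by completing a square.
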